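\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{indentfirst}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\theoremstyle{definition}
\newtheorem{De}{Definition}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Sharp Lower Bound on the Size of the State in Concave Inverse Stackelberg Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inverse Stackelberg differential games in $\R^d$ with linear dynamics, compact convex control sets and open-loop followers whose payoffs are concave. We ask how many bits a recursive description of the inducible plays must carry from the past to the future in order to keep the incentive constraints within $\eps$. With one follower, and in ordinary Stackelberg games, $O(\log(1/\eps))$ bits suffice. With two followers the worst case has the exact order $\eps^{-d/2}$. In an explicit scalar example the solutions are those in which one follower repeats an arbitrary control twice. For scalar games with two followers we also prove that the leader's value has no fully polynomial additive approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
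\end{abstract}
{\small \textbf{Keywords:} inverse Stackelberg games; differential games; dynamic programming; metric entropy.

\vspace{6pt}\noindent\textbf{AMS Subject Classification.} 91A65, 91A23, 49N70, 68Q17.}

\section{Introduction}

This paper concerns inverse Stackelberg, or incentive, differential games. The leader commits to a nonanticipative rule that turns the followers' controls into his own control. The followers answer with a Nash equilibrium in open-loop controls. Using punishment strategies, Averboukh \cite{Av} characterized the plays that the leader can induce by the inequalities
\begin{equation}\label{char}
J_i(t,x(t),u_0,u)\geq V_i^-(t,x(t),u_{-i}),\qquad t\in[0,T],\quad i=1,\ldots,n.
\end{equation}
On the left is the payoff that follower $i$ has still to receive. On the right is the level to which the leader can hold him when the other followers keep their controls $u_{-i}$. The same paper gives an existence theorem under concavity conditions.

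For one follower (see \cite{AB}) the right-hand side of (\ref{char}) is a fixed function of the position. Then (\ref{char}) is a constraint on $d+1$ variables, the state and the promised payoff, as in recursive contract theory \cite{SS}. For several followers it depends on their future controls. One may hope that concavity allows this dependence to be removed. In ordinary Stackelberg problems it is removed by adding the followers' costates to the state, an idea used in \cite{KP}.

We show that the characterization admits no such improvement, even when the concavity conditions of \cite{Av} hold and the dynamics is linear. We count the bits that a state must contain if any two inducible plays with the same state can be spliced with an incentive error at most $\eps$. For the concave games defined in Section \ref{sec_def} the answer is as follows.
\begin{center}
\begin{tabular}{lc}
ordinary Stackelberg game, $n$ followers & $O(\log(1/\eps))$\\
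inverse Stackelberg game, one follower & $O(\log(1/\eps))$\\
inverse Stackelberg game, $n\geq2$ followers, worst case & $\Theta(\eps^{-d/2})$
\end{tabular}
\end{center}
The first two lines put the known recursive descriptions in quantitative form. The third is the main result. In each dimension one game gives the lower bound for all small $\eps$. For $d=1$ the followers' data are piecewise quadratic. For $d\geq2$ they are only continuous in the control of one follower. The order $\eps^{-d/2}$ is the entropy of bounded Lipschitz concave functions, so the state must be as large as a whole concave function.

The closest earlier ideas come from contract theory. Fernandes and Phelan \cite{FP} and Doepke and Townsend \cite{DT} obtain recursive formulations by adding off-path continuation payoffs to the state. Our general upper bound uses this device. The failure of naive dynamic programming in leader--follower stochastic games is shown in \cite{Dib}. We know of no earlier lower bound for incentive differential games that applies to every choice of the state. Our notion of state is an approximate form of Willems' axiom of state \cite{Wil}, and the counting argument is the fooling set method \cite{KN}. The main tool is a deterministic concave zero-sum game whose value is exactly an integral of its terminal payoff, up to a constant. That nonconvex Hamilton--Jacobi equations may depend on their data through a measure, and not along a single characteristic, is known from Evans \cite{Ev}.

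The same tool gives a computational lower bound. Commitment problems with several followers are known to be hard in finite games \cite{CS}, and hardness in terms of the accuracy for continuous control problems goes back to \cite{PT}. In our instances the state and all controls are scalar and the followers' problems are concave.

Section \ref{sec_def} contains the definitions, and Section \ref{sec_up} the upper bounds. In Section \ref{sec_low} we construct the games with two followers and prove the matching lower bound. Section \ref{sec_np} treats the computation of the leader's value.

\section{Concave Differential Games}\label{sec_def}

Player $0$ is the leader and players $1,\ldots,n$ are the followers. Player $i$ uses measurable controls with values in a compact convex subset $P_i$ of a Euclidean space. We write $u=(u_1,\ldots,u_n)$, and $u_{-i}$ for this profile without $u_i$. The state obeys
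$$\dot x=A(t)x+\sum_{i=0}^nB_i(t)u_i,\qquad t\in[0,T],\quad x(0)=x_0\in\R^d,$$
and player $i$ maximizes
$$J_i=\sigma_i(x(T))+\int_0^Tg_i(t,x,u_0,u)\,dt.$$
The data are continuous apart from finitely many jumps in $t$. The functions $\sigma_i$, $g_i$ are uniformly Lipschitz in $x$. We call the game \emph{concave} if for $i=1,\ldots,n$
$$g_i=g_i^0(t,x,u_{-i})+g_i^1(t,u_0,u_{-i})+g_i^2(t,u),$$
where $\sigma_i$ and $g_i^0$ are concave in $x$, and $g_i^2$ is concave in $u_i$. These are the payoff conditions of \cite[Theorem 4]{Av}, with concavity in $u_i$ added. A linear change of variables preserves the assumptions and removes $A$, so we take $A=0$.

A strategy $\alpha$ of the leader maps profiles $u$ to controls $u_0$. It is always assumed nonanticipative: if $u=u'$ a.e.\ on $[0,t]$, then $\alpha[u]=\alpha[u']$ a.e.\ on $[0,t]$. A \emph{play} is a pair $\pi=(u_0,u)$.

\begin{De}
A play $\pi=(u_0,u)$ belongs to $\C_\eps$ if there is a strategy $\alpha$ with $\alpha[u]=u_0$ such that
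$$J_i(\alpha[v_i,u_{-i}],v_i,u_{-i})\leq J_i(\pi)+\eps$$
for every follower $i$ and every control $v_i$. It belongs to $\mathcal N_\eps$ if $\alpha$ can be taken constant. The plays in $\C=\C_0$ are called inducible.
\end{De}

Inverse Stackelberg solutions correspond to the plays maximizing $J_0$ over $\C$. We call these plays \emph{optimal} and denote the maximum by $W$. Ordinary Stackelberg solutions maximize $J_0$ over $\mathcal N_0$. The proofs below use this definition directly and do not rely on (\ref{char}).

Fix $\tau\in(0,T)$. The \emph{splice} $\pi\diamond\pi'$ is the play equal to $\pi$ before $\tau$ and to $\pi'$ after $\tau$. The same notation is used for profiles.

\begin{De}
$M(\tau,\eps)$ is the least number of classes in a partition of $\C$ such that $\pi\diamond\pi'\in\C_\eps$ whenever $\pi$ and $\pi'$ lie in one class. The number $M^\circ(\tau,\eps)$ is defined in the same way from $\mathcal N_0$ and $\mathcal N_\eps$.
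\end{De}

Thus $\log_2M$ is the number of bits discussed in the Introduction. Suppose that a recursive description of $\C$ uses a state in a bounded subset of $\R^k$, and that a mismatch $\eta$ of the states at time $\tau$ causes an incentive error $O(\eta^\beta)$, $\beta>0$. Then $M(\tau,\eps)=O(\eps^{-k/\beta})$. Superpolynomial growth of $M$ therefore excludes all such descriptions, whatever variables they use.

\section{Upper Bounds}\label{sec_up}

Let $J_i^\tau(y,\pi)$ be the payoff that the play $\pi$ brings to player $i$ on $[\tau,T]$ when $x(\tau)=y$, the terminal term included. Put
$$V_i(y,u_{-i})=\inf_\beta\sup_{v_i}J_i^\tau(y,\beta[v_i],v_i,u_{-i}),$$
where $\beta$ runs over the nonanticipative replies to $v_i$ on $[\tau,T]$. Both functions are Lipschitz in $y$ with a constant $L$ independent of the controls. Let $X$ be a cube containing all reachable states.

\begin{Lm}\label{lm_splice}
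Let $\pi=(u_0,u)$ and $\pi'=(u_0',u')$ be inducible plays with states $\xi,\xi'$ at time $\tau$. Suppose that $\eta>0$ and that for every follower $i$ the numbers
$$|\xi-\xi'|,\qquad|J_i^\tau(\xi,\pi)-J_i^\tau(\xi',\pi')|,\qquad\max_{y\in X}|V_i(y,u_{-i})-V_i(y,u'_{-i})|$$
are at most $\eta$. Then $\pi\diamond\pi'\in\C_{(2L+3)\eta}$.
\end{Lm}
\begin{proof}
Let $\alpha,\alpha'$ induce $\pi,\pi'$. We describe the leader's reply to a profile $v$. On $[0,\tau]$ he plays $\alpha[v]$. If $v=u$ a.e.\ on $[0,\tau]$, he continues with $\alpha'[u'\diamond v]$. Otherwise he takes the least $i$ for which $v_i$ differs from $u_i$ on $[0,\tau]$, and continues with an $\eta$-optimal strategy for $V_i(x(\tau),u'_{-i})$. This rule is nonanticipative and produces the splice.

A follower who deviates only after $\tau$ would gain nothing if the state at $\tau$ were $\xi'$. Hence he gains at most $2L\eta$.

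Suppose that follower $i$ deviates before $\tau$, collects $z$ on $[0,\tau]$ and reaches $y$. The continuation of $\alpha$ after this history is nonanticipative, so $z+V_i(y,u_{-i})\leq J_i(\pi)$. His payoff is therefore at most
$$z+V_i(y,u'_{-i})+\eta\leq J_i(\pi)+2\eta\leq J_i(\pi\diamond\pi')+(L+3)\eta.$$
\end{proof}

\begin{Lm}\label{lm_concave}
In a concave game the functions $V_i(\cdot,u_{-i})$ are concave.
\end{Lm}
\begin{proof}
We use the delay argument of Varaiya and Lin \cite{VL}. Divide $[\tau,T]$ into $N$ intervals $[t_k,t_{k+1}]$ of length $h$. Put $V^N_N=\sigma_i$ and
$$V_k^N(y)=\sup_{v_i}\inf_{v_0}\Bigl\{\int_{t_k}^{t_{k+1}}g_i\,dt+V^N_{k+1}(x(t_{k+1}))\Bigr\},$$
where $x(t_k)=y$ and $v_i,v_0$ are controls on $[t_k,t_{k+1}]$. If $V_{k+1}^N$ is concave, the expression in braces is jointly concave in $(y,v_i)$, and so is its infimum. Thus all $V_k^N$ are concave.

Against any strategy the follower can choose almost optimal controls interval by interval. Hence $V_0^N\leq V_i$. Conversely, at the end of each interval the leader knows $v_i$ on it. He can compute an $h^2$-optimal reply $v_0$ along the trajectory of the auxiliary game and apply it on the next interval, playing arbitrarily on the first one. His control enters only through $B_0(t)v_0$ and $g_i^1(t,v_0,u_{-i}(t))$. Translations are continuous in $L^1([\tau,T];C(P_0))$, so the delay changes the trajectory and the payoff by $o(1)$, uniformly in the controls. Hence $V_i\leq V_0^N+o(1)$, and $V_i$ is a limit of concave functions.
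\end{proof}

\begin{Th}\label{th_up}
For every concave game and every $\tau$ there is a constant $C$ such that for $0<\eps\leq1$
\begin{enumerate}
\item $M^\circ(\tau,\eps)\leq C\eps^{-(n+1)d}$;
\item $M(\tau,\eps)\leq C\eps^{-(d+1)}$ if $n=1$;
\item $M(\tau,\eps)\leq\exp(C\eps^{-d/2})$ for any $n$.
\end{enumerate}
\end{Th}
\begin{proof}
Let $\pi\in\mathcal N_0$ have the state $\xi$ at time $\tau$, and fix the controls of all players except follower $i$. Let $S_i(y)$ be the supremum of his payoffs on $[0,\tau]$ subject to $x(\tau)=y$, with $\sup\varnothing=-\infty$. Let $R_i(y)$ be the supremum of his payoffs from $(\tau,y)$ on. Both functions are concave, and $R_i$ is $L$-Lipschitz. Their sum is maximal at $\xi$, where they equal the two parts of $J_i(\pi)$. The sum rule for superdifferentials gives $p_i$ with $|p_i|\leq L$ and
$$S_i(y)\leq S_i(\xi)-\langle p_i,y-\xi\rangle,\qquad R_i(y)\leq R_i(\xi)+\langle p_i,y-\xi\rangle.$$
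Use primes for a second play $\pi'\in\mathcal N_0$. A deviation from $\pi\diamond\pi'$ that passes through $(\tau,y)$ yields at most
$$S_i(y)+R_i'(y)\leq S_i(\xi)+R_i'(\xi')+|p_i-p_i'|\operatorname{diam}X+L|\xi-\xi'|.$$
The splice itself yields at least $S_i(\xi)+R_i'(\xi')-L|\xi-\xi'|$. Rounding $(\xi,p_1,\ldots,p_n)$ to a grid of mesh proportional to $\eps$ proves the first statement.

If $n=1$, the function $V_1$ does not depend on the play. By Lemma \ref{lm_splice} it suffices to round $\xi$ and $J_1^\tau(\xi,\pi)$. This proves the second statement.

For the third statement we also classify the functions $V_i(\cdot,u_{-i})$ on $X$. By Bronshtein's theorem \cite{Br}, a uniformly bounded and uniformly Lipschitz family of concave functions on a cube in $\R^d$ can be covered by $\exp(O(\eta^{-d/2}))$ sets of uniform diameter $\eta$. It remains to apply Lemmas \ref{lm_concave} and \ref{lm_splice}.
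\end{proof}

\section{Lower Bound for Games with Two Followers}\label{sec_low}

\subsection{Auxiliary Zero-Sum Games}

Here one follower maximizes a payoff $J$ and the leader minimizes it. We say that the game \emph{has value} $v$ if $\sup_{u_1}J(\alpha[u_1],u_1)\geq v$ for every strategy $\alpha$, and for some $\alpha$ this supremum equals $v$ and is attained. Values can be computed by backward induction over consecutive time intervals. Indeed, strategies can be concatenated, and the continuation of a strategy after a fixed history is again a strategy.

Put $c_*=5(1-e^{-1})$. Let $\nu$ be the probability measure on $[0,1]$ with an atom $e^{-1}$ at $0$ and density $e^{y-1}$ on $(0,1]$.

\begin{Lm}\label{lm_average}
Let $\psi\in C^1(\R)$ be constant on $(-\infty,0]$ and satisfy $-1\leq\psi'\leq0$. Put $\Psi(x)=5\min(x,0)+\psi(x)$. The game
\begin{equation}\label{avg}
\begin{gathered}
\dot x=u_0-u_1,\qquad x(0)=1,\qquad u_0,u_1\in[0,1],\\
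J=\int_0^4\bigl[(t+1)u_1-tu_0\bigr]dt+\Psi(x(4))
\end{gathered}
\end{equation}
has value $c_*+\int\psi\,d\nu$.
\end{Lm}
\begin{proof}
Put $\theta(x)=4$ for $x\leq0$ and
$$\theta(x)=4e^{-x}+\int_0^xe^{y-x}(\psi'(y)-1)\,dy\qquad\text{for }x>0.$$
The function $\theta$ is Lipschitz. For $x>0$ we have $\theta<4$ and $\theta'=\psi'-\theta-1$. Also $\theta(1)\geq6/e-2>0$.

Let $w=\Psi+4-\theta$. Then $w'=\theta+1$ on the whole line. Since $w(0)=\psi(0)$ and $w'+w=\psi+5$ for $x>0$, we get $w(1)=c_*+\int\psi\,d\nu$.

Along a play let $z(t)$ be the running payoff collected by time $t$, and put
$$r(t)=t-\theta(x(t)),\qquad E(t)=z(t)+w(x(t)),\qquad F(t)=E(t)-r(t).$$
Thus $F=z+\Psi(x)+4-t$. We have $E(0)=w(1)$, $F(4)=J$ and $r(0)<0\leq r(4)$. Differentiation gives
\begin{align}
\dot E&=ru_1+(1-r)u_0,\label{dE}\\
\dot F&=(t-\psi')(1-u_0)-(t+1-\psi')(1-u_1)\qquad\text{while }x>0.\label{dF}
\end{align}

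Let the leader play $u_0=0$ until the first time $t_*$ at which $r=0$, and $u_0=1$ afterwards. By (\ref{dE}), $E$ does not increase before $t_*$. If $t_*<4$, then $x(t_*)>0$ and $x$ does not decrease after $t_*$. By (\ref{dF}), $F$ does not increase there. Hence
$$J\leq F(t_*)=E(t_*)\leq w(1).$$
Equality holds if the follower plays $0$ before the time $\theta(1)$ and $1$ after it.

Now let the leader use any strategy. Divide $[0,4]$ into short intervals. On each of them let the follower play $1$ if $r\geq0$ at its left end, and $0$ otherwise. By nonanticipativity this defines a control. Given $\eta\in(0,1)$, take the intervals so short that $r$ varies by at most $\eta$ on each. Then $u_1=1$ when $r>\eta$, and $u_1=0$ when $r<-\eta$.

If $r>\eta$, then $\dot E\geq\min(r,1)>0$. If $r\leq\eta$, then $\dot E\geq ru_1\geq-\eta$. Let $t^*$ be the last time at which $r\leq\eta$. After $t^*$ we have $u_1=1$ and $\theta(x)<4$. So $x>0$ there, and $\dot F\geq0$ by (\ref{dF}). Therefore
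$$J\geq F(t^*)\geq E(t^*)-\eta\geq w(1)-5\eta.$$
Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

Let $\mathcal F_d$ be the set of concave functions $\Phi$ on $\R^d$ with $2$-Lipschitz gradient such that, for each $j$,
$$-1\leq\partial_j\Phi\leq0,\qquad\partial_j\Phi(x)=0\ \text{ if }x_j\leq0.$$
Put $\sigma(x)=5\sum_j\min(x_j,0)$. For $\Phi\in\mathcal F_d$ define the game $\Gamma(\Phi)$ with $u_0\in[0,1]$, $u_1\in[0,1]^d$ and $x(0)=(1,\ldots,1)$ as follows.
\begin{itemize}
\item On $[4(j-1),4j]$, $j=1,\ldots,d$, only $x_j$ moves. Its dynamics and the running payoff are those of (\ref{avg}), with time counted from $4(j-1)$ and with the $j$-th coordinate of $u_1$ as the follower's control.
\item On $[4d,4d+1]$ we have $\dot x=-u_1$, and the running payoff is $-|u_1|^2/2$.
\item The terminal payoff is $\sigma+\Phi$.
\end{itemize}
Put
\begin{align*}
\ell(\Phi)&=dc_*+\int\bigl[\Phi(y/2)-|y|^2/8\bigr]\,\nu^{\otimes d}(dy),\\
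D(\Phi)&=\int\bigl|(\nabla\Phi)(y/2)+y/2\bigr|^2\,\nu^{\otimes d}(dy).
\end{align*}

\begin{Lm}\label{lm_value}
The game $\Gamma(\Phi)$ has a value $v(\Phi)$, and
$$\tfrac16D(\Phi)\leq v(\Phi)-\ell(\Phi)\leq\tfrac12D(\Phi).$$
\end{Lm}
\begin{proof}
Let $G_y(z)=\Phi(z)-|y-z|^2/2$ and $\hat\Phi(y)=\max_{z\in\R^d}G_y(z)$. The unique maximizer satisfies $y-z=-\nabla\Phi(z)\in[0,1]^d$. The function $\hat\Phi$ is $C^1$, with $\nabla\hat\Phi(y)=\nabla\Phi(z)$. For each $j$, either $y_j=z_j\leq0$ or $y_j\geq z_j>0$. Consequently $\sigma(z)=\sigma(y)$, and in each variable $\hat\Phi$ satisfies the conditions imposed on $\psi$ in Lemma \ref{lm_average}.

On the last interval constant controls are optimal by Jensen's inequality, and $\sigma$ cannot increase. So the value at $(4d,y)$ is $\sigma(y)+\hat\Phi(y)$. At time $4j$ every reachable state has $x_{j+1}=\dots=x_d=1$. By Lemma \ref{lm_average} and downward induction on $j$, the value at such a state is
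$$\sigma(x)+(d-j)c_*+\int\hat\Phi(x_1,\ldots,x_j,y_{j+1},\ldots,y_d)\,\nu(dy_{j+1})\cdots\nu(dy_d).$$
Thus $v(\Phi)=dc_*+\int\hat\Phi\,d\nu^{\otimes d}$.

The function $G_y$ is $1$-strongly concave and has a $3$-Lipschitz gradient. Hence
$$\tfrac16|\nabla G_y(y/2)|^2\leq\hat\Phi(y)-G_y(y/2)\leq\tfrac12|\nabla G_y(y/2)|^2.$$
Integration in $y$ completes the proof.
\end{proof}

\subsection{Construction of the Example}

We now let a second follower choose $\Phi$. Put $\tau=4d+2$, $T=\tau+1$ and $P_2=[0,1]$. In the game $\mathcal G_d$ the dynamics and $g_1$ on $[0,\tau-1]$ are those of $\Gamma$. On $[\tau-1,T]$ the state is at rest. We take $\sigma_1=\sigma$ and $J_2=0$. It remains to define $g_1$ on $[\tau-1,T]$ and the leader's payoff.

Write $y_+=\max(y,0)$ and
$$a(s)=u_2(\tau-1+s),\qquad b(s)=u_2(\tau+s),\qquad s\in[0,1].$$
The function
$$\Phi^*(x)=-\frac12\sum_{j=1}^d\int_0^1(x_j-s/2)_+\,ds$$
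belongs to $\mathcal F_d$ and equals $-|x|^2/2$ on the cube $Q=[0,1/2]^d$. Hence $D(\Phi^*)=0$. Let $K$ be the set of functions on $\R^d$ that vanish outside $Q$ and have a $\frac12$-Lipschitz gradient.

\emph{The case $d=1$.} Here $\tau=6$. Put
$$g_1=\begin{cases}
-\frac12u_2\,\bigl(x-\frac{t-5}2\bigr)_+,&t\in[5,6),\\[4pt]
-\frac12(1-u_2)\bigl(x-\frac{t-6}2\bigr)_+,&t\in[6,7].
\end{cases}$$
This function is concave in $x$. Its integral over $[\tau-1,T]$ is
\begin{equation}\label{Phi}
\Phi_{ab}=\Phi^*+\varphi_a-\varphi_b,
\end{equation}
where $\varphi_a(x)=\frac12\int_0^1(\frac12-a(s))(x-s/2)_+\,ds$. We have $\Phi_{ab}=0$ for $x\leq0$. Moreover, $\Phi_{ab}''(x)=-1-a(2x)+b(2x)\in[-2,0]$ a.e.\ on $Q$, and $\Phi_{ab}''=0$ outside $Q$. So $\Phi_{ab}\in\mathcal F_1$. Every $\varphi\in K$ equals $\varphi_a$ for $a(s)=\frac12-\varphi''(s/2)$.

\emph{The case $d\geq2$.} The set $K$ is convex and compact in the uniform norm. In particular it is connected and locally connected. By the Hahn--Mazurkiewicz theorem there is a continuous surjection $p\mapsto\gamma_p$ of $[0,1]$ onto $K$. Put
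$$g_1=\begin{cases}
\frac12\Phi^*(x)+\gamma_{u_2}(x),&t\in[\tau-1,\tau),\\[2pt]
\frac12\Phi^*(x)-\gamma_{u_2}(x),&t\in[\tau,T].
\end{cases}$$
The Hessian of $g_1$ in $x$ lies a.e.\ between $-I$ and $0$. Its $j$-th partial derivative equals $0$ for $x_j\leq0$ and $-1/4$ for $x_j\geq1/2$, and by concavity it lies between these numbers elsewhere. The integral of $g_1$ therefore belongs to $\mathcal F_d$. It has the form (\ref{Phi}) with $\varphi_a=\int_0^1\gamma_{a(s)}\,ds$. Again every $\varphi\in K$ equals some $\varphi_a$.

In both cases put $J_0=\ell(\Phi_{ab})-J_1$. Since $\ell$ is affine, the first term is a constant plus the integral of a function of $(t,u_2)$. Thus $\mathcal G_d$ is a concave game in the sense of Section \ref{sec_def}.

\begin{Lm}\label{lm_induce}
Every play in $\C_\eps$ satisfies $J_1\geq v(\Phi_{ab})-\eps$. Every control $u_2$ occurs in an inducible play with $J_1=v(\Phi_{ab})$.
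\end{Lm}
\begin{proof}
For fixed $u_2$ the first follower's payoff is that of $\Gamma(\Phi_{ab})$, and $\alpha[\cdot,u_2]$ is a strategy in that game. This gives the first assertion. For the second, let the leader use an optimal strategy of $\Gamma(\Phi_{ab})$, ignoring the actual control of the second follower. The first follower has a best reply worth $v(\Phi_{ab})$, and the second is indifferent.
\end{proof}

\begin{Th}\label{th_low}
For every $d\geq1$ the concave game $\mathcal G_d$ with two followers has inverse Stackelberg solutions, and the following statements hold with $\tau=4d+2$.
\begin{enumerate}
\item There is $c>0$ such that $M(\tau,\eps)\geq\exp(c\,\eps^{-d/2})$ for all sufficiently small $\eps>0$. This many classes are needed even if only the optimal plays are partitioned.
\item In $\mathcal G_1$ a control $u_2$ occurs in an optimal play if and only if $u_2(t+1)=u_2(t)$ for a.e.\ $t\in[5,6]$.
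\item In $\mathcal G_1$, for no $k$ is there an $L^1$-continuous map $\lambda:\C\to\R^k$ such that $\lambda(\pi)=\lambda(\pi')$ implies $\pi\diamond\pi'\in\C$.
\end{enumerate}
\end{Th}
\begin{proof}
By Lemma \ref{lm_induce}, the leader's best payoff for a given $u_2$ is $\ell(\Phi_{ab})-v(\Phi_{ab})$. By Lemma \ref{lm_value} it is nonpositive, and it vanishes exactly when $\nabla\varphi_a=\nabla\varphi_b$ on $Q$. Hence $W=0$ and solutions exist. For $d=1$ the last condition means that $a=b$ a.e. This is the second statement.

Fix an optimal strategy in $\Gamma(\Phi^*)$ and a best reply to it. Let $u_0^*,u_1^*$ be the resulting controls, extended by zero to $[0,T]$. Let $\pi_{ab}$ be the play made of $u_0^*$, $u_1^*$ and the control $u_2$ that vanishes before $\tau-1$ and then runs through $a$ and $b$. Since $\Phi_{aa}=\Phi^*$, all the plays $\pi_{aa}$ are optimal. Also $\pi_{aa}\diamond\pi_{bb}=\pi_{ab}$.

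All the plays $\pi_{ab}$ have the same trajectory, and $\Phi_{ab}+\Phi_{ba}=2\Phi^*$. Therefore
$$J_1(\pi_{ab})+J_1(\pi_{ba})=2v(\Phi^*)=2\ell(\Phi^*)=\ell(\Phi_{ab})+\ell(\Phi_{ba}).$$
Suppose that both $\pi_{ab}$ and $\pi_{ba}$ belong to $\C_\eps$. Lemmas \ref{lm_induce} and \ref{lm_value} then give $D(\Phi_{ab})+D(\Phi_{ba})\leq12\eps$. The density of $\nu$ is at least $e^{-1}$, so
\begin{equation}\label{close}
\int_Q|\nabla\varphi_a-\nabla\varphi_b|^2\,dx\leq6\,(e/2)^d\,\eps.
\end{equation}

We now find many functions in $K$ that violate (\ref{close}) pairwise. Fix a nonzero smooth function $\omega$ with support in $(0,1)^d$ and $\frac12$-Lipschitz gradient. For an integer $N\geq1$ put $h=1/(2N)$ and $Z=\{0,\ldots,N-1\}^d$. For $S\subset Z$ let
$$\varphi^S(x)=h^2\sum_{k\in S}\omega(x/h-k).$$
Then $\varphi^S\in K$. By Hoeffding's inequality, at most a fraction $\exp(-N^d/8)$ of all subsets differ from a given one in fewer than $N^d/4$ elements. A greedy choice therefore gives at least $\exp(N^d/8)$ subsets, any two of which differ in at least $N^d/4$ elements. For two such subsets
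$$\int_Q|\nabla\varphi^S-\nabla\varphi^{S'}|^2dx\geq\frac{N^d}4\,h^{d+2}\int|\nabla\omega|^2dx=c_1N^{-2},$$
where $c_1>0$ does not depend on $N$. Take the largest $N$ for which this exceeds the right-hand side of (\ref{close}). It has order $\eps^{-1/2}$. For each chosen $S$ pick $a$ with $\varphi_a=\varphi^S$. The corresponding optimal plays $\pi_{aa}$ must lie in different classes. This proves the first statement.

Finally, let $d=1$ and let $\lambda$ be as in the third statement. By (\ref{close}) with $\eps=0$, the map $a\mapsto\lambda(\pi_{aa})$ is injective. Its restriction to step functions on $k+1$ equal intervals is a continuous injection of $[0,1]^{k+1}$ into $\R^k$. This contradicts the invariance of domain.
\end{proof}

By Theorem \ref{th_up} the exponent $d/2$ cannot be increased. Adding idle followers gives the same lower bound for every $n\geq2$.

The indifference of the second follower is not essential. Append a unit time interval on which the state rests and the only running payoff is $g_2=u_0$. If the leader pays this bonus only after the prescribed $u_2$, then every deviation from $u_2$ on $[0,T]$ is strictly unprofitable. The proof does not change.

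The lower bound also holds for the mixed (relaxed) controls of \cite[Section 4]{Av}. In Lemma \ref{lm_average} only the barycenters of the controls matter, and Jensen's inequality still applies in Lemma \ref{lm_value}. The functions $\varphi_a$ depend only on the barycenter of $a$ when $d=1$, and stay in $K$ when $d\geq2$.

\section{Complexity of Inverse Stackelberg Solutions}\label{sec_np}

In $\mathcal G_1$ the move on $[4,5]$ belongs to the follower. We now give it to the leader. His problem then contains the maximum cut problem.

Let $H$ be a multigraph without loops or isolated vertices, with arbitrarily oriented edges $k=1,\ldots,m$. Denote the size of its maximum cut by $\operatorname{mc}(H)$. Take a rational $\delta\in(0,1/2]$ and put $h=\delta/m$. Let $\zeta\in C^1(\R)$ vanish outside $[0,1]$ and have second derivative $1,-1,-1,1,-1,1,1,-1$ on the successive eighths of $[0,1]$. It consists of two opposite bumps, so $\int\zeta=0$. Also $|\zeta|\leq1$. Put
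$$\zeta_k(x)=h^2\zeta(x/h-k+1),\qquad\chi_k(x)=-\int_{(k-1)h}^{kh}(x-s)_+\,ds.$$

The game $\mathcal G(H,\delta)$ has $d=1$, $T=6$, $x(0)=1$, $P_0=P_1=P_2=[0,1]$, $\sigma_1=\sigma$, $J_2=0$ and $J_0=-J_1$.
\begin{itemize}
\item On $[0,4]$ the dynamics and $g_1$ are those of (\ref{avg}).
\item On $[4,5]$ we have $\dot x=u_0$ and $g_1=2u_0^2$.
\item On $[5,6]$ the state rests. Each vertex $j$ receives a subinterval of length $\deg j/(2m)$, on which
$$g_1=\frac m{\deg j}\sum_{k}\bigl[\chi_k(x)\pm(2u_2-1)\zeta_k(x)\bigr].$$
The sum runs over the edges at $j$, with the plus sign when $j$ is the head of $k$.
\end{itemize}
Each bracket is concave in $x$, with slope in $[-h,0]$. So the game is concave. Its data are piecewise polynomials of degree at most three with rational coefficients. Their values on the reachable set and their Lipschitz constants in $x$ are bounded by an absolute constant.

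\begin{Lm}\label{lm_cut}
The game $\mathcal G(H,\delta)$ has an inverse Stackelberg solution, and
$$\bigl|W+v_0-\kappa h^3\operatorname{mc}(H)\bigr|\leq\delta mh^3.$$
Here $\kappa=\frac1{8e}\int(\zeta')^2$, and $v_0$ is an explicit elementary function of $\delta$.
\end{Lm}
\begin{proof}
Let $q_j\in[-1,1]$ be the mean of $2u_2-1$ over the subinterval of $j$. For an edge $k$ with head $j$ and tail $j'$ put $c_k=(q_j-q_{j'})/2$. The integral of $g_1$ over $[5,6]$ is
$$\Phi_q=\Phi_0+\varphi,\qquad\Phi_0=\sum_k\chi_k,\qquad\varphi=\sum_kc_k\zeta_k,$$
and $\Phi_q\in\mathcal F_1$. Let
$$\psi_q(y)=\min_{z\in\R}\bigl\{\Phi_q(z)+2(z-y)^2\bigr\}.$$
The function in braces is strongly convex. Its minimizer is determined by $y=z+\Phi_q'(z)/4$. This is an increasing bi-Lipschitz change of variable. It is the identity for $z\leq0$ and maps $[0,\delta]$ onto $[0,3\delta/4]$. Thus $z-y\in[0,1]$, $\sigma(z)=\sigma(y)$ and $\psi_q'(y)=\Phi_q'(z)$.

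Since $\sigma$ is nondecreasing, Jensen's inequality shows that the value of the zero-sum game at $(4,y)$ is $\sigma(y)+\psi_q(y)$. By Lemma \ref{lm_average} its value at the initial position is
$$v_q=c_*+\int_0^1e^{y-1}\psi_q(y)\,dy.$$
As in Lemma \ref{lm_induce}, $W=-\min_qv_q$. The minimum is attained because $v_q$ is continuous in $q$. The function $\psi_0$ is piecewise quadratic and depends only on $\delta$, so $v_0$ is explicit.

We have $|\psi_q-\psi_0|\leq\max|\varphi|\leq h^2$, and $\psi_q=\psi_0$ outside $[0,3\delta/4]$. Replacing $e^{y-1}$ by $e^{-1}$ in the integral for $v_q-v_0$ therefore causes an error at most $\delta^2h^2=\delta mh^3$. Changing the variable and integrating by parts, we get
\begin{align*}
\int_0^{3\delta/4}\psi_q\,dy&=\int_0^\delta\Bigl(\Phi_q+\frac{(\Phi_q')^2}8\Bigr)\Bigl(1+\frac{\Phi_q''}4\Bigr)dz\\
&=\int_0^\delta\Bigl(\Phi_q-\frac{(\Phi_q')^2}8\Bigr)dz+\Bigl[\frac{\Phi_q\Phi_q'}4+\frac{(\Phi_q')^3}{96}\Bigr]_0^\delta.
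\end{align*}
The boundary term does not depend on $q$. On $[0,\delta]$ we have $\Phi_0'(z)=-z$, so $\int\Phi_0'\varphi'=\int\varphi=0$. Hence
$$\int(\psi_q-\psi_0)\,dy=-\frac18\int(\varphi')^2dz=-e\kappa h^3\sum_kc_k^2.$$
Finally, $\sum_kc_k^2$ is convex in $q$. Its maximum is attained when all $q_j=\pm1$, and it equals $\operatorname{mc}(H)$.
\end{proof}

We use two known facts. First, computing $\operatorname{mc}(H)$ is NP-hard \cite{GJS}. Second, under the exponential time hypothesis there is $\gamma>0$ such that $\operatorname{mc}(H)$ cannot be found within $\gamma m$ in time $\exp(O(m^\beta))$ for any $\beta<1$. This is the standard combination of the sparsification lemma \cite{IPZ}, the PCP theorem with quasilinear size \cite{Di}, and the linear-size gap-preserving reductions of \cite{PY}.

\begin{Th}\label{th_np}
Consider an algorithm that receives a game $\mathcal G(H,\delta)$ and a rational $\eps>0$, with total input length $s$, and returns $W$ with additive error at most $\eps$.
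\begin{enumerate}
\item Unless $\mathrm P=\mathrm{NP}$, its running time is not polynomial in $s$ and $1/\eps$.
\item Under the exponential time hypothesis, its running time is not bounded by $s^{O(1)}\exp(O(\eps^{-\rho}))$ for any $\rho<1/2$.
\end{enumerate}
\end{Th}
\begin{proof}
The game can be written down in polynomial time. Take $\eps=\delta mh^3=\delta^4/m^2$, run the algorithm, and compute $v_0$ within $\eps$. By Lemma \ref{lm_cut} this determines $\operatorname{mc}(H)$ within $3\delta m/\kappa$.

If $\delta$ is a small constant multiple of $1/m$, the error is less than $1/2$ and $1/\eps=O(m^6)$. This proves the first statement. If $\delta$ is a constant less than $\gamma\kappa/3$, the error is less than $\gamma m$ and $\eps^{-\rho}=O(m^{2\rho})$. This proves the second.
\end{proof}

The exponent $1/2$ is the one in Theorem \ref{th_low} for $d=1$. We have proved it optimal for the size of the state. We do not claim an algorithm with a matching running time.

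\end{document}
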